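\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\algname}{\textnormal{\textsc{LoRA-Ball}}}
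\newcommand{\vralgname}{\textnormal{\textsc{LoRA-BallVR}}}
\newcommand{\Step}{\textnormal{\textsc{BallStep}}}
\newcommand{\Refine}{\textnormal{\textsc{Refine}}}

\title{Negative Curvature and the Complexity of\\ Stochastic Low-Rank Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank adaptation (LoRA) minimizes a loss $f(BA)$ over two thin factors.
For smooth losses bounded below, Wang, Liu and Lui find an $\epsilon$-stationary
point with $\Ocal(\epsilon^{-4})$ exact gradients, $\Ocal(\epsilon^{-8})$
stochastic gradients, or $\Ocal(\epsilon^{-6})$ stochastic gradients with
variance reduction.
We improve these bounds to
$\Ocal(\epsilon^{-3}+\sqrt\mu\,\epsilon^{-4})$,
$\Ocal(\epsilon^{-6}+\mu\epsilon^{-8})$ and
$\Ocal(\epsilon^{-5}+\sqrt\mu\,\epsilon^{-6})$,
where $\mu$ measures the negative curvature of the loss (of the sample losses,
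in the last case) and never exceeds the smoothness constant.
For convex losses, where the LoRA problem is still nonconvex, the exponents
$4,8,6$ become $3,6,5$.
The factors are not assumed bounded, and the second bound extends to noise
with infinite variance.
Our methods also control the loss at the output.
Among all randomized methods that do so, the second bound is optimal up to
logarithms from the largest $\mu$ down to $\mu=\widetilde\Theta(\epsilon^2)$,
and the other two are optimal up to logarithms at the largest $\mu$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Low-rank adaptation (LoRA) fine-tunes a pretrained model by training a
correction $BA$ to a frozen weight matrix, with $B\in\R^{m\times r}$ and
$A\in\R^{r\times n}$ \citep{hu2022lora}.
Once the frozen weights and the adapter scale are absorbed into the loss
$f:\R^{m\times n}\to\R$, the training problem is
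\begin{equation}
  \min_{V=[B;A^\top]\in\R^{(m+n)\times r}} J(V):=f(BA).
  \label{eq:lora}
\end{equation}

The difficulty in \eqref{eq:lora} is that both the smoothness constant of $J$
and the noise in its stochastic gradient grow with $\norm V$, and nothing keeps
$\norm V$ bounded.
Several analyses avoid this by assuming bounded factors
\citep{jiang2024unified,andriianov2026tsd} or by freezing one factor at a time
\citep{malinovsky2024rac,sokolov2025bernoulli}.
\citet{mu2026loraGD} need neither device and obtain an exponential complexity
bound for gradient descent.

The best bounds we know under such weak assumptions are those of
\citet{wang2026lora}.
They reach an $\epsilon$-stationary point with $\Ocal(\epsilon^{-4})$ exact
gradients, with $\Ocal(\epsilon^{-8})$ stochastic gradients of finite variance,
and with $\Ocal(\epsilon^{-6})$ stochastic gradients under mean-square
smoothness.
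Their analysis lets the factors grow to size $R\asymp\epsilon^{-1}$ and pays for
a smoothness constant of order $R^2$.
It therefore gives the same guarantee for logistic regression as for an
arbitrary smooth loss. This raises a first question.

\begin{center}
  \setlength{\fboxsep}{8pt}
  \fbox{\parbox{0.86\linewidth}{\textit{Q1. Which property of the loss is
  responsible for the exponents $4$, $8$ and $6$, and can they be lowered when it
  is absent?}}}
\end{center}

Asking whether such bounds are optimal takes some care.
The point $V=0$ is stationary for every $f$, so a method could meet the
gradient criterion by discarding the adapter.
A lower bound is possible only if the loss at the output is constrained as well.

\begin{center}
  \setlength{\fboxsep}{8pt}
  \fbox{\parbox{0.86\linewidth}{\textit{Q2. How many oracle calls are necessary
  to make the gradient small while keeping the loss under control?}}}
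\end{center}

Our answers are in terms of the weak convexity modulus $\mu$ of $f$.
A $\rho$-smooth loss always admits $\mu=\rho$, and a convex loss admits $\mu=0$.
\begin{itemize}[leftmargin=*]
\item We propose \algname{}, which uses the same factor-gradient oracle as
  \citet{wang2026lora}. Under their assumptions it needs
  $\Ocal(\epsilon^{-6}+\mu\epsilon^{-8})$ stochastic gradients or
  $\Ocal(\epsilon^{-3}+\sqrt\mu\,\epsilon^{-4})$ exact gradients, and it also
  bounds the loss at its output. The analysis requires only a finite $p$th noise
  moment for some $p\in(1,2]$. For nonconvex losses whose negative curvature
  decays like $\norm X^{-\theta}$, $\theta\in[0,1]$, the two exponents are
  $8-2\theta$ and $4-\theta$ (Section~\ref{sec:ball}).

\item We propose a variance-reduced version, \vralgname{}, with complexity
  $\Ocal(\epsilon^{-5}+\sqrt\mu\,\epsilon^{-6})$. Its assumption covers every
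  mean-square smooth oracle, and holds with $\mu=0$ when the sample losses are
  smooth and convex (Section~\ref{sec:vr}).

\item We prove lower bounds for all randomized algorithms.
  Up to logarithms, the stochastic bound for \algname{} is optimal for every $p$
  and every $\mu$ between $\widetilde\Theta(\epsilon^2)$ and $\rho$.
  With finite variance, this is the whole range of complexities from
  $\epsilon^{-6}$ to $\epsilon^{-8}$. The other two bounds are optimal up to
  logarithms at $\mu=\rho$ (Section~\ref{sec:lower}).
\end{itemize}

In particular, we do not lower the exponents $4,8,6$ on the class of all smooth
losses. The lower bounds show that no method controlling the loss can do so.
We leave open whether $3,6,5$ are optimal for exactly convex losses.
Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
  \centering
  \caption{Dependence of the oracle complexity on $\epsilon$ and $\mu$, with
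  $q=p/(p-1)$. Our upper and lower bounds refer to
  Definition~\ref{def:solution}. The lower bounds omit logarithms.}
  \label{tab:results}
  \small
  \renewcommand{\arraystretch}{1.2}
  \begin{tabular}{@{}lcccl@{}}
    \toprule
    Setting & \citet{wang2026lora} & This paper & At $\mu=0$ & Lower bound\\
    \midrule
    Deterministic & $\epsilon^{-4}$ & $\epsilon^{-3}+\sqrt\mu\,\epsilon^{-4}$
      & $\epsilon^{-3}$ & $\epsilon^{-4}$ for $\mu=\rho$\\
    Finite variance & $\epsilon^{-8}$ & $\epsilon^{-6}+\mu\epsilon^{-8}$
      & $\epsilon^{-6}$ & $\mu\epsilon^{-8}$ for $\mu\gtrsim\epsilon^2$\\
    Finite $p$th moment & -- & $\epsilon^{-2-2q}+\mu\epsilon^{-4-2q}$
      & $\epsilon^{-2-2q}$ & $\mu\epsilon^{-4-2q}$ for $\mu\gtrsim\epsilon^2$\\
    Variance reduction & $\epsilon^{-6}$ & $\epsilon^{-5}+\sqrt\mu\,\epsilon^{-6}$
      & $\epsilon^{-5}$ & $\epsilon^{-6}$ for $\mu=\rho$\\
    \bottomrule
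  \end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:preliminaries} gives the assumptions and the local geometry of $J$.
Sections~\ref{sec:ball} and~\ref{sec:vr} present the two methods,
Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conclusion} the
remaining questions.
Appendix~\ref{app:related} discusses related work and the origin of our tools.
The later appendices contain the proofs.

\section{Preliminaries}
\label{sec:preliminaries}

Norms and inner products are Frobenius unless stated otherwise, and
$\Bcal(V,\gamma)$ is the closed ball with center $V$ and radius $\gamma$.
The letter $C$ denotes numerical constants that may change between lines.
Constants in $\Ocal(\cdot)$ may depend on $p$. When a bound displays only
$\epsilon$ and $\mu$, or only a budget $T$, the remaining problem parameters are
held fixed.
For a differentiable function $\varphi$, let
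\[
  \Dcal_\varphi(Y,X):=\varphi(Y)-\varphi(X)-\inner{\nabla\varphi(X)}{Y-X}.
\]
For $V=[B;A^\top]$ and $S\in\R^{m\times n}$, write $P(V):=BA$ and
$S\star V:=[SA^\top;S^\top B]$. Then $\nabla J(V)=\nabla f(P(V))\star V$.

\begin{assumption}
\label{ass:smooth}
The gradient of $f$ is $\rho$-Lipschitz for some $\rho>0$.
\end{assumption}

Throughout, $\mu\in[0,\rho]$ is any number such that
\begin{equation}
  \Dcal_f(Y,X)\ge-\frac\mu2\norm{Y-X}^2\qquad\text{for all }X,Y.
  \label{eq:weak}
\end{equation}
This adds no assumption, because $\mu=\rho$ always satisfies \eqref{eq:weak}.

\begin{assumption}
\label{ass:lower}
The loss satisfies $f\ge f_\star$ for some $f_\star\in\R$.
\end{assumption}

We fix an initial point $V_0$ and a number $\Delta>0$ with
$J(V_0)-f_\star\le\Delta$.

\begin{assumption}
\label{ass:noise}
We have $f(X)=\E_\xi F(X;\xi)$, and there are $p\in(1,2]$ and $\sigma\ge0$ such
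that, for all $X$,
\[
  \E_\xi\nabla F(X;\xi)=\nabla f(X)
  \quad\text{and}\quad
  \E_\xi\norm{\nabla F(X;\xi)-\nabla f(X)}^p\le\sigma^p.
\]
\end{assumption}

We set $q:=p/(p-1)$. The setting of \citet{wang2026lora} is $p=q=2$, and the
deterministic setting is $\sigma=0$.
One oracle call returns $G(V;\xi):=\nabla F(P(V);\xi)\star V$.

\begin{definition}
\label{def:solution}
A random point $V$ is an \emph{$\epsilon$-solution} if
\[
  \E\norm{\nabla J(V)}\le\epsilon
  \quad\text{and}\quad
  \E J(V)\le J(V_0)+\Delta.
\]
\end{definition}

The first condition is the criterion of \citet{wang2026lora}, so our upper
bounds apply to it as well.
The second excludes the origin when $f(0)>J(V_0)+\Delta$.
It does not exclude the origin when $B_0=0$, so our lower bounds start from a
nonzero adapter.
The upper bounds hold for every $V_0$, and their slack $\Delta$ can be replaced
by any fixed fraction of $\Delta$ at a constant-factor cost.

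The next lemma separates the negative curvature of $J$ from its smoothness
constant.

\begin{lemma}
\label{lem:geometry}
Under Assumptions~\ref{ass:smooth}--\ref{ass:noise}, let
$\Bcal(V,\gamma)\subseteq\Bcal(0,R)$ and set
\begin{equation}
  \Gamma(V):=\sqrt{2\rho(J(V)-f_\star)}+\rho R\gamma.
  \label{eq:Gamma}
\end{equation}
Then, for all $U,W\in\Bcal(V,\gamma)$,
\begin{align}
  \bigl|\Dcal_J(W,U)-\Dcal_f(P(W),P(U))\bigr|
    &\le\tfrac12\Gamma(V)\norm{W-U}^2,\label{eq:split}\\
  \Dcal_J(W,U)&\ge-\tfrac12\bigl(\mu R^2+\Gamma(V)\bigr)\norm{W-U}^2,
    \label{eq:localweak}\\
  \norm{\nabla J(W)-\nabla J(U)}&\le\bigl(\rho R^2+\Gamma(V)\bigr)\norm{W-U}.
    \label{eq:localsmooth}
\end{align}
Moreover, $\E_\xi G(U;\xi)=\nabla J(U)$ and
$\E_\xi\norm{G(U;\xi)-\nabla J(U)}^p\le(\sigma R)^p$.
\end{lemma}

\section{LoRA with ball steps and its improved oracle complexity}
\label{sec:ball}

To see what Lemma~\ref{lem:geometry} offers, take $\mu=0$, $p=2$,
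$R\asymp\epsilon^{-1}$ and $\gamma\asymp\epsilon$.
Around a point of bounded loss, $J$ has negative curvature $\Ocal(1)$ on a ball
of radius $\gamma$, although its smoothness constant can be of order
$\epsilon^{-2}$.
A convex solver can then minimize $J$ over the ball to accuracy
$\Ocal(\epsilon\gamma)$ with $\Ocal(\epsilon^{-4})$ samples, which is the cost of
estimating a single gradient. Only $\Ocal(\epsilon^{-2})$ such balls are needed.

Two problems remain. Under noise the loss can increase, and with it the negative
curvature. Also, a point from which little decrease is possible may still have a
large gradient. We first analyze one ball step and then address both problems.

\subsection{Minimizing over one ball}

Algorithm~\ref{alg:step} is a variant of the universal fast gradient method of
\citet{rodomanov2024universal}. It uses no problem constants.
All samples in our algorithms are drawn afresh, and $[a]_+:=\max\{a,0\}$.

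\begin{algorithm}[H]
  \caption{$\Step(V,\gamma,N)$}
  \label{alg:step}
  \begin{algorithmic}[1]
    \State $x_0\gets V$, $z_0\gets V$, $\lambda_0\gets0$
    \For{$t=1,\ldots,N$}
      \State $\tau_t\gets2/(t+1)$, \ $y_t\gets(1-\tau_t)x_{t-1}+\tau_tz_{t-1}$,
        \ $g_t\gets G(y_t;\xi_t)$
      \State $z_t\in\arg\min_{z\in\Bcal(V,\gamma)}
        \bigl\{t\inner{g_t}{z}+\frac{\lambda_{t-1}}2\norm{z-z_{t-1}}^2\bigr\}$
      \State $x_t\gets(1-\tau_t)x_{t-1}+\tau_tz_t$, \ $g_t'\gets G(x_t;\xi_t')$
      \State $\lambda_t\gets\lambda_{t-1}+\frac1{4\gamma^2}
        \bigl[t\inner{g_t'-g_t}{z_t-z_{t-1}}
        -\frac{\lambda_{t-1}}2\norm{z_t-z_{t-1}}^2\bigr]_+$
    \EndFor
    \State \Return $x_N$
  \end{algorithmic}
\end{algorithm}

Nonconvexity costs this method only an additive error.

\begin{lemma}
\label{lem:step}
Let $\kappa,S\ge0$ and $L>0$. Suppose that, on $\Bcal(V,\gamma)$, the gradient
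$\nabla J$ is $L$-Lipschitz, $\Dcal_J(W,U)\ge-\frac\kappa2\norm{W-U}^2$, and $G$
is unbiased with $p$th central moment at most $S^p$.
Then $V_+=\Step(V,\gamma,N)$ lies in $\Bcal(V,\gamma)$ and satisfies
\[
  \frac1\gamma\Bigl(\E J(V_+)-\min_{\Bcal(V,\gamma)}J\Bigr)
  \le6\kappa\gamma+\frac{96L\gamma}{N^2}+\frac{24S}{N^{1/q}}.
\]
\end{lemma}

With the constants of Lemma~\ref{lem:geometry}, the right side is at most
\begin{equation}
  e(V):=102\bigl(\mu R^2+\Gamma(V)\bigr)\gamma
  +\frac{96\rho R^2\gamma}{N^2}+\frac{24\sigma R}{N^{1/q}}.
  \label{eq:e}
\end{equation}
This is a concave function of $J(V)$. It will therefore be enough to control the
loss in expectation, which solves the first problem.

\subsection{From a small decrease to a small gradient}

We measure the decrease available in a ball by
\[
  \chi_\gamma(V):=\frac1\gamma\Bigl(J(V)-\min_{\Bcal(V,\gamma)}J\Bigr)\ge0.
\]
Two consecutive steps of radius $\gamma/2$ cannot gain more than one exact step
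of radius $\gamma$.
Hence, if a fair coin decides whether to take the first half step, the radius is
halved and the expected value of $\chi$ grows only by the solver error.
After logarithmically many halvings, $\chi$ is close to the gradient norm.
This is the procedure \Refine{} in Algorithm~\ref{alg:ball}.

\begin{algorithm}[H]
  \caption{\algname{}}
  \label{alg:ball}
  \begin{algorithmic}[1]
    \Require $V_0$, radius $\gamma>0$, integers $K\ge1$ and $N\ge2$
    \For{$k=0,\ldots,K-1$}
      \State $V_{k+1}\gets\Step(V_k,\gamma,N)$
    \EndFor
    \State \Return $\widehat V=\Refine(V_I,\gamma,N)$ for an independent uniform
      $I\in\{0,\ldots,K-1\}$
    \Statex
    \Procedure{Refine}{$V,\gamma,N$}
      \State $W_0\gets V$, \ $H\gets\lceil2\log_2N\rceil$,
        \ $M\gets\lceil H^qN\rceil$
      \For{$j=1,\ldots,H$}
        \State $W_j'\gets\Step(W_{j-1},2^{-j}\gamma,M)$
        \State $W_j\gets W_{j-1}$ or $W_j'$, according to an independent fair coin
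      \EndFor
      \State \Return $W_H$
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:refine}
In the setting of Lemma~\ref{lem:geometry}, the point $W=\Refine(V,\gamma,N)$
satisfies
\[
  \E\norm{\nabla J(W)}\le\chi_\gamma(V)+e(V)
  \quad\text{and}\quad
  \E J(W)\le J(V)+\gamma e(V).
\]
\end{lemma}

\subsection{Oracle complexity}

The two lemmas give a guarantee for every choice of the inputs.

\begin{proposition}
\label{prop:rate}
Under Assumptions~\ref{ass:smooth}--\ref{ass:noise}, let
$R=\norm{V_0}+K\gamma$ and
\[
  \Ecal:=\Bigl(\mu R^2+\sqrt{\rho\Delta}+\rho R\gamma
  +\frac{\rho R^2}{N^2}\Bigr)\gamma+\frac{\sigma R}{N^{1/q}}.
\]
Algorithm~\ref{alg:ball} makes $\Ocal((K+\log^{q+1}N)N)$ oracle calls, and
\[
  \E\|\nabla J(\widehat V)\|\le\frac{\Delta}{K\gamma}+C\Ecal,
  \qquad
  \E J(\widehat V)\le J(V_0)+CK\gamma\Ecal.
\]
\end{proposition}

As in \citet{wang2026lora}, the inputs can be chosen from a budget $T$ alone.
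For $p=2$, the choice $K=N=\lceil T^{1/2}\rceil$, $\gamma=T^{-3/8}$ gives their
rate $\Ocal(T^{-1/8})$.
For a convex loss, $K=\lceil T^{1/3}\rceil$, $N=\lceil T^{2/3}\rceil$,
$\gamma=T^{-1/6}$ gives $\Ocal(T^{-1/6})$. Both choices use $\Ocal(T)$ calls.

For a target accuracy $\epsilon$, define
\begin{equation}
  R:=\norm{V_0}+\frac{10\Delta}\epsilon
  \quad\text{and}\quad
  \nu:=\mu R^2+\sqrt{\rho\epsilon R}.
  \label{eq:scales}
\end{equation}
With a sufficiently large numerical constant $C_1$, take
\begin{equation}
  K=\Bigl\lceil\frac{C_1\nu\Delta}{\epsilon^2}\Bigr\rceil,\qquad
  \gamma=\frac{10\Delta}{\epsilon K},\qquad
  N=\Bigl\lceil2+R\sqrt{\frac\rho\nu}
  +\Bigl(\frac{C_1\sigma R}\epsilon\Bigr)^q\Bigr\rceil.
  \label{eq:parameters}
\end{equation}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:smooth}--\ref{ass:noise}, for every $\epsilon>0$,
Algorithm~\ref{alg:ball} with the inputs \eqref{eq:parameters} returns an
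$\epsilon$-solution using
\begin{equation}
  \Ocal\!\left(\Bigl(\frac{\nu\Delta}{\epsilon^2}+\log^{q+1}N\Bigr)
  \Bigl(1+R\sqrt{\frac\rho\nu}+\Bigl(\frac{\sigma R}\epsilon\Bigr)^q\Bigr)\right)
  \label{eq:complexity}
\end{equation}
oracle calls. For all $\epsilon$ below a threshold that does not depend on $\mu$,
this is
\begin{equation}
  \Ocal\!\left(
  \frac{\rho^{3/4}\Delta^{9/4}}{\epsilon^3}
  +\frac{\sqrt{\rho\mu}\,\Delta^3}{\epsilon^4}
  +\frac{\sqrt\rho\,\sigma^q\Delta^{3/2+q}}{\epsilon^{2+2q}}
  +\frac{\mu\sigma^q\Delta^{3+q}}{\epsilon^{4+2q}}\right).
  \label{eq:asymptotic}
\end{equation}
\end{theorem}

With finite variance, the last two terms are
$\sqrt\rho\,\sigma^2\Delta^{7/2}\epsilon^{-6}+\mu\sigma^2\Delta^5\epsilon^{-8}$.
Even for $\mu=\rho$, the coefficient of $\epsilon^{-8}$ no longer involves
$\norm{V_0}$ or $\norm{\nabla f(0)}$. The corresponding coefficient in
\citet[Theorem~4.5]{wang2026lora} contains $\rho^8\norm{V_0}^{24}$.

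Only the negative curvature at large $\norm X$ affects the exponent.
To exploit this, we \emph{balance} a point $V$: we take an $r$-term singular
value decomposition $P(V)=Q_1\Sigma Q_2^\top$ and replace the factors by
$B=Q_1\Sigma^{1/2}$ and $A=\Sigma^{1/2}Q_2^\top$. This costs no oracle calls.

\begin{corollary}
\label{cor:decay}
Let Assumptions~\ref{ass:smooth}--\ref{ass:noise} hold with $p=2$.
Suppose $f$ is twice continuously differentiable and
$\nabla^2f(X)\succeq-\mu_0(1+\norm X)^{-\theta}I$ for some $\mu_0\ge0$ and
$\theta\in[0,1]$.
If every outer iterate $V_k$ is balanced, Algorithm~\ref{alg:ball} with suitable
inputs returns an $\epsilon$-solution using $\Ocal(\epsilon^{-(8-2\theta)})$
oracle calls as $\epsilon\to0$. If $\sigma=0$, it uses
$\Ocal(\epsilon^{-(4-\theta)})$ calls.
\end{corollary}

For example, the exponents $6$ and $3$ hold whenever the Hessian of $f$ is
positive semidefinite outside a bounded set, however nonconvex $f$ is inside it.

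\section{Ball steps with variance reduction}
\label{sec:vr}

We now allow one sample to be evaluated at two points, under the following
condition.

\begin{assumption}
\label{ass:vr}
There is $\ell\ge\rho$ such that, for all $X,Y$,
\[
  \E_\xi\norm{\nabla F(Y;\xi)-\nabla F(X;\xi)}^2
  \le2\ell\bigl(\Dcal_f(Y,X)+\mu\norm{Y-X}^2\bigr).
\]
\end{assumption}

Mean-square smoothness, as assumed by \citet{wang2026lora}, bounds the left side
by $\ell^2\norm{Y-X}^2$.
It makes $f$ an $\ell$-smooth function, so
$\Dcal_f(Y,X)\ge-\frac\ell2\norm{Y-X}^2$, and Assumption~\ref{ass:vr} holds with
$\mu=\rho=\ell$.
If every $F(\cdot\,;\xi)$ is convex and $\ell$-smooth, the assumption holds with
$\mu=0$, by taking expectations in the standard inequality
$\norm{\nabla F(Y;\xi)-\nabla F(X;\xi)}^2\le2\ell\Dcal_{F(\cdot;\xi)}(Y,X)$.
Multiclass logistic regression on bounded features, the first experiment of
\citet{wang2026lora}, thus satisfies all four assumptions with $\mu=0$.

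Under Assumption~\ref{ass:vr}, the variance of a gradient difference across a
ball step is controlled by the decrease available in that ball, and the
decreases telescope.
Algorithm~\ref{alg:vr} uses this through a recursive estimator
\citep{nguyen2017sarah,fang2018spider}.
We keep \eqref{eq:scales} and \eqref{eq:parameters}, and set
\begin{equation}
  \eta=\frac1{40\ell R^2},\quad
  N_1=\Bigl\lceil\frac{\ell R^2}\nu\Bigr\rceil,\quad
  b_0=\Bigl\lceil\frac{\sigma^2R^2}{\nu^2\gamma^2}\Bigr\rceil,\quad
  Q=\Bigl\lceil\sqrt{b_0/N_1}\Bigr\rceil,\quad
  b=24QN_1.
  \label{eq:vrparameters}
\end{equation}

\begin{algorithm}[H]
  \caption{\vralgname{}}
  \label{alg:vr}
  \begin{algorithmic}[1]
    \Require $V_0$ and the parameters \eqref{eq:parameters}, \eqref{eq:vrparameters}
    \For{$k=0,\ldots,K-1$}
      \If{$Q$ divides $k$}
        \State $D_k\gets\frac1{b_0}\sum_{i=1}^{b_0}G(V_k;\xi_i)$
      \Else
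        \State $D_k\gets D_{k-1}+\frac1b\sum_{i=1}^b
          \bigl(G(V_k;\xi_i)-G(V_{k-1};\xi_i)\bigr)$
      \EndIf
      \State $U_0\gets V_k$
      \For{$t=0,\ldots,N_1-1$}
        \State $g_t\gets D_k+G(U_t;\xi_t)-G(V_k;\xi_t)$
        \State $U_{t+1}\gets$ the projection of $U_t-\eta g_t$ onto
          $\Bcal(V_k,\gamma)$
      \EndFor
      \State $V_{k+1}\gets U_t$ for an independent uniform $t\in\{1,\ldots,N_1\}$
    \EndFor
    \State \Return $\Refine(V_I,\gamma,N)$ for an independent uniform
      $I\in\{0,\ldots,K-1\}$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:vr}
Let Assumptions~\ref{ass:smooth}--\ref{ass:vr} hold with $p=2$ and $\sigma>0$.
For all $\epsilon$ below a threshold that does not depend on $\mu$,
Algorithm~\ref{alg:vr} returns an $\epsilon$-solution, and its number of oracle
calls is
\[
  \Ocal\!\left(\frac{\sigma\ell^{1/2}\rho^{1/4}\Delta^{13/4}}{\epsilon^5}
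  +\frac{\sigma\sqrt{\ell\mu}\,\Delta^4}{\epsilon^6}\right).
\]
\end{theorem}

\section{Lower bounds for LoRA}
\label{sec:lower}

Our lower bounds allow a stronger oracle than the one used above.
An algorithm may be randomized, may request the full matrix $\nabla F(X;\xi)$ at
a point $X$ of any rank, and may evaluate each fresh sample at two points chosen
together. The notation $\widetilde\Omega$ hides powers of $\log(1/\epsilon)$.

\begin{theorem}
\label{thm:lower}
Fix $\rho,\Delta>0$, $\sigma\ge0$, $p\in(1,2]$ and $r\ge1$, and let $\epsilon$ be
sufficiently small.
In each case below there are dimensions $m=n$ and a point $V_0$ with
$\norm{V_0}^2=18(\sqrt{\Delta/\rho}+\sigma/\rho)$ for which the following holds.
Any algorithm that returns an $\epsilon$-solution on every instance satisfying
Assumptions~\ref{ass:smooth}--\ref{ass:noise}, $J(V_0)-f_\star\le\Delta$, and the
stated conditions needs, in the worst case,
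\begin{enumerate}[label=(\roman*)]
\item $\widetilde\Omega(\mu\sigma^q\Delta^{3+q}\epsilon^{-4-2q})$ calls, if
  $\sigma>0$ and \eqref{eq:weak} is imposed with a given $\mu$ in the range
  $C\epsilon^2\log^2(1/\epsilon)\sqrt{\rho/\Delta^3}\le\mu\le\rho$;
\item $\widetilde\Omega(\rho\Delta^3\epsilon^{-4})$ calls, if $\sigma=0$;
\item $\widetilde\Omega(\rho\sigma\Delta^4\epsilon^{-6})$ calls, if $\sigma>0$,
  $p=2$, and the oracle is mean-square smooth with constant $\ell=\rho$.
\end{enumerate}
\end{theorem}

In the range of (i), the last term of \eqref{eq:asymptotic} dominates.
Theorem~\ref{thm:main} is therefore tight there, up to logarithms, in
$\epsilon$, $\mu$, $\sigma$ and $\Delta$.
Parts (ii) and (iii) match Theorems~\ref{thm:main} and~\ref{thm:vr} at
$\mu=\rho=\ell$.

The proof places a hard function of \citet{arjevani2023lower} in one row and one
column of $X$, and a convex logarithmic slope in their common entry.
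At any nearly stationary point of moderate loss, the slope forces the
corresponding entries of the factors to have norm
$\widetilde\Omega(\Delta/\epsilon)$.
The algorithm must then solve the embedded problem to accuracy
$\widetilde\Ocal(\epsilon^2/\Delta)$.

\section{Conclusion}
\label{sec:conclusion}

The exponents $4$, $8$ and $6$ for LoRA come from negative curvature of the loss.
For smooth losses without further structure they are optimal, and for convex
losses they drop to $3$, $6$ and $5$.
With finite variance, the complexity is
$\widetilde\Theta(\mu\sigma^2\Delta^5\epsilon^{-8})$ for all
$\mu$ between $\widetilde\Theta(\epsilon^2)$ and $\rho$.
We have not proved matching lower bounds at $\mu=0$, or at intermediate $\mu$ in
the deterministic and variance-reduced settings.
The practical performance of the methods is untested.

\clearpage
\appendix

\section{Related Work}
\label{app:related}

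\paragraph{Convergence of LoRA.}
The closest work is \citet{wang2026lora}. We take from it the oracle model, the
noise bound for the factor gradient, and the idea of confining the iterates by
prescribing the length of every step.
The descent lemma of \citet{mu2026loraGD} already bounds the curvature of $J$
from above by a term in $\rho\norm V^2$ and a term in $\norm{\nabla f}$, and both
papers bound $\norm{\nabla f}$ by the loss in the deterministic setting.
We use the corresponding bound from below and maintain it under noise.
Balanced factorizations are studied by \citet{castin2026balanced} for their
effect on conditioning.

\paragraph{Weakly convex optimization.}
For globally smooth objectives, small negative curvature is known to reduce
both the deterministic complexity \citep{carmon2018accelerated} and the
stochastic complexity \citep{allenzhu2018,davis2019}.
The terms of \eqref{eq:complexity} have the form those results suggest for
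smoothness $\rho R^2$, noise $\sigma R$ and weak convexity $\nu$.
It is also well known that a Lipschitz convex function composed with a smooth map
is weakly convex \citep{drusvyatskiy2019}.
Those results do not directly cover \eqref{eq:lora}, since $f$ need not be
Lipschitz and $J$ need not have a global smoothness constant, variance bound or
weak convexity modulus.
\Refine{} plays the role of the recursive regularization of \citet{allenzhu2018}
and \citet{foster2019}, and has a similar logarithmic overhead.

\paragraph{Subroutines and lower bounds.}
Repeated minimization over balls is a trust-region idea, studied in oracle form by
\citet{carmon2020ball} and \citet{gruntkowska2025}.
The stepsize rule and the telescoping argument in Lemma~\ref{lem:step} follow
\citet{rodomanov2024universal}.
That projected methods on bounded sets tolerate heavy tails without clipping is
shown by \citet{fatkhullin2025}.
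Bounding a variance by objective gaps, as in \eqref{eq:variance}, follows the
analysis of proximal SVRG \citep{xiao2014}.
The hard functions in Lemma~\ref{lem:hard} are due to \citet{arjevani2023lower},
building on \citet{carmon2020lower}, and their rescaling for $p<2$ follows
\citet{zhang2020adaptive}. Our part of the lower bound is the embedding into
\eqref{eq:lora}.

\section{Auxiliary Lemmas}
\label{app:auxiliary}

\begin{lemma}
\label{lem:basic}
For all $S$, $U$ and $W$,
\[
  \norm{S\star U}\le\norm S\norm U,\qquad
  \norm{P(W)-P(U)}\le\tfrac12\norm{W+U}\norm{W-U}.
\]
In particular, $\norm{P(W)}\le\frac12\norm W^2$.
Under Assumptions~\ref{ass:smooth} and~\ref{ass:lower}, also
$\norm{\nabla f(X)}^2\le2\rho(f(X)-f_\star)$.
\end{lemma}

\begin{proof}
The first bound is submultiplicativity. The second follows from Cauchy--Schwarz and
$2(BA-B'A')=(B-B')(A+A')+(B+B')(A-A')$.
The last follows from
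$f_\star\le f(X-\nabla f(X)/\rho)\le f(X)-\norm{\nabla f(X)}^2/(2\rho)$.
\end{proof}

The next lemma is used only for the lower bounds.

\begin{lemma}[{\normalfont\citealp[Sections~4 and~5]{arjevani2023lower}}]
\label{lem:hard}
There is a numerical constant $C_0\ge1$ with the following property.
For every integer $T\ge8$ and every $\pi\in(0,1]$, there are a dimension $d$ and a
random function $\Psi:\R^d\times\{0,1\}\to\R$ such that, with
$z\sim\mathrm{Bernoulli}(\pi)$ and $\Phi=\E_z\Psi(\cdot\,;z)$:
\begin{enumerate}[label=(\alph*)]
\item For every realization, $\nabla\Phi$ is $C_0$-Lipschitz, $\Phi(0)\le C_0T$,
  and $\Phi(w)\ge\norm w^2/C_0$ for all $w$.
\item For every realization and all $w,w'$,
  \[
    \E_z\norm{\nabla\Psi(w;z)-\nabla\Phi(w)}^2\le\frac{C_0^2}\pi,\qquad
    \E_z\norm{\nabla\Psi(w;z)-\nabla\Psi(w';z)}^2\le\frac{C_0^2}\pi\norm{w-w'}^2.
  \]
\item Suppose a randomized algorithm runs for at most $T/(8\pi)$ rounds, in each of
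  which it receives $\nabla\Psi(\cdot\,;z)$ at two points of its choice for a fresh
  $z$. Then its output $w$ satisfies $\norm{\nabla\Phi(w)}\ge\frac12$ with
  probability at least $\frac12$.
\end{enumerate}
\end{lemma}

This is the construction in the proof of their Theorem~3, with the statistical
learning oracle of their Section~5 and with the output counted as one more query.
The function $\Phi$ is a randomly rotated, softly projected chain function plus a
fixed multiple of $\norm w^2$.
We have added a constant so that the chain function has infimum zero, which gives
the last two bounds in (a).

\section{Proof of Section~\ref{sec:preliminaries}}

\subsection{Proof of Lemma~\ref{lem:geometry}}

\begin{proof}
Write $S_U=\nabla f(P(U))$. Lemma~\ref{lem:basic} gives
$\norm{P(W)-P(U)}\le R\norm{W-U}$ on $\Bcal(0,R)$. Hence, for
$U\in\Bcal(V,\gamma)$,
\[
  \norm{S_U}\le\norm{S_V}+\rho R\gamma\le\Gamma(V).
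\]
Since $P$ is quadratic, $P(W)-P(U)$ equals the derivative of $P$ at $U$ in the
direction $W-U$, plus $P(W-U)$. Therefore
\[
  \Dcal_J(W,U)=\Dcal_f(P(W),P(U))+\inner{S_U}{P(W-U)}.
\]
The last term has absolute value at most $\frac12\Gamma(V)\norm{W-U}^2$, which
proves \eqref{eq:split}. By \eqref{eq:weak},
\begin{equation}
  \Dcal_f(P(W),P(U))\ge-\tfrac12\mu R^2\norm{W-U}^2,
  \label{eq:onlymu}
\end{equation}
and \eqref{eq:localweak} follows. The identity
\[
  \nabla J(W)-\nabla J(U)=(S_W-S_U)\star W+S_U\star(W-U)
\]
gives \eqref{eq:localsmooth}.
The claims about $G$ follow from
$G(U;\xi)-\nabla J(U)=(\nabla F(P(U);\xi)-S_U)\star U$.
\end{proof}

\section{Proof of Section~\ref{sec:ball}}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
All points $x_t,y_t,z_t$ lie in $\Bcal(V,\gamma)$, which has diameter $2\gamma$.
Let $u$ minimize $J$ over this ball, and set $\alpha_t=t(t+1)/2$ and
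$r_t=\norm{z_t-z_{t-1}}$. We have $\alpha_t\tau_t=t$ and
\[
  x_t-y_t=\tau_t(z_t-z_{t-1}),\quad
  y_t-x_{t-1}=\tau_t(z_{t-1}-x_{t-1}),\quad
  \alpha_ty_t-\alpha_{t-1}x_{t-1}=tz_{t-1}.
\]
The lower bound on $\Dcal_J$ gives
\begin{align*}
  J(x_t)&\le J(y_t)+\inner{\nabla J(x_t)}{x_t-y_t}+2\kappa\tau_t^2\gamma^2,\\
  J(y_t)&\le J(x_{t-1})+\inner{\nabla J(y_t)}{y_t-x_{t-1}}
    +2\kappa\tau_t^2\gamma^2,\\
  J(y_t)&\le J(u)+\inner{\nabla J(y_t)}{y_t-u}+2\kappa\gamma^2.
\end{align*}
Add these with weights $\alpha_t$, $\alpha_{t-1}$ and $t$. Since
$\alpha_t\tau_t^2\le t$, we obtain
\begin{equation}
\begin{aligned}
  \alpha_t(J(x_t)-J(u))\le{}&\alpha_{t-1}(J(x_{t-1})-J(u))+6\kappa\gamma^2t\\
  &+t\inner{\nabla J(x_t)}{z_t-z_{t-1}}+t\inner{\nabla J(y_t)}{z_{t-1}-u}.
\end{aligned}
\label{eq:onestep}
\end{equation}
The points $y_t,z_{t-1}$ are fixed before $\xi_t$ is drawn, and $x_t,z_t$ are fixed
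before $\xi_t'$ is drawn. The second line of \eqref{eq:onestep} therefore has the
same expectation as
\[
  Y_t:=t\inner{g_t'-g_t}{z_t-z_{t-1}}+t\inner{g_t}{z_t-u}.
\]
Optimality of $z_t$ gives
\[
  t\inner{g_t}{z_t-u}
  \le\frac{\lambda_{t-1}}2\bigl(\norm{z_{t-1}-u}^2-\norm{z_t-u}^2-r_t^2\bigr).
\]
Using the definition of $\lambda_t$ and $\norm{z_t-u}\le2\gamma$, we get
\[
  Y_t\le6\gamma^2(\lambda_t-\lambda_{t-1})
  +\frac{\lambda_{t-1}}2\norm{z_{t-1}-u}^2-\frac{\lambda_t}2\norm{z_t-u}^2.
\]
Sum over $t$ and use $\alpha_0=\lambda_0=0$ and $\alpha_N\ge N^2/2$. This yields
\begin{equation}
  \E J(x_N)-J(u)\le6\kappa\gamma^2+\frac{12\gamma^2}{N^2}\E\lambda_N.
  \label{eq:gaplambda}
\end{equation}

It remains to bound $\E\lambda_N$. Let
$\zeta_t=(g_t'-\nabla J(x_t))-(g_t-\nabla J(y_t))$, so that
$\E\norm{\zeta_t}^p\le(2S)^p$. Set $\Lambda=8L+N^{1+1/p}S/\gamma$ and
\[
  \beta_t:=\min\Bigl\{2\gamma t\norm{\zeta_t},\frac{t^2\norm{\zeta_t}^2}\Lambda\Bigr\}
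  \le(t\norm{\zeta_t})^p(2\gamma)^{2-p}\Lambda^{1-p}.
\]
The inequality uses $\min\{a,b\}\le a^{2-p}b^{p-1}$.
By Young's inequality and $r_t\le2\gamma$, we have
$t\norm{\zeta_t}r_t\le\Lambda r_t^2/4+\beta_t$. Since $t\tau_t\le2$,
\[
  t\inner{g_t'-g_t}{z_t-z_{t-1}}\le2Lr_t^2+t\norm{\zeta_t}r_t
  \le\frac\Lambda2r_t^2+\beta_t.
\]
It follows that
\[
  \lambda_t\le\lambda_{t-1}+\frac12[\Lambda-\lambda_{t-1}]_++\frac{\beta_t}{4\gamma^2}
  \le\max\{\lambda_{t-1},\Lambda\}+\frac{\beta_t}{4\gamma^2}.
\]
By induction, $\lambda_N\le\Lambda+\sum_t\beta_t/(4\gamma^2)$. Hence
\[
  \E\lambda_N\le\Lambda+\bigl(N^{1+1/p}S/\gamma\bigr)^p\Lambda^{1-p}
  \le8L+2N^{1+1/p}S/\gamma.
\]
Substituting this in \eqref{eq:gaplambda} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:refine}}

\begin{proof}
Let $\gamma_j=2^{-j}\gamma$. Both $\Bcal(W_{j-1},\gamma_j)$ and
$\Bcal(W_j',\gamma_j)$ are contained in $\Bcal(W_{j-1},\gamma_{j-1})$.
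By induction all these balls lie in $\Bcal(V,\gamma)$, so the constants of
Lemma~\ref{lem:geometry} apply on each of them. Define
\[
  \varepsilon_j:=\frac1{\gamma_j}
  \Bigl(J(W_j')-\min_{\Bcal(W_{j-1},\gamma_j)}J\Bigr)\ge0.
\]
Lemma~\ref{lem:step} and $M\ge H^qN$ give
\[
  \E\varepsilon_j\le\Bigl(102\bigl(\mu R^2+\Gamma(V)\bigr)
  +\frac{96\rho R^2}{N^2}\Bigr)\gamma_j+\frac{24\sigma R}{HN^{1/q}},
  \qquad\text{so}\qquad
  \sum_{j=1}^H\E\varepsilon_j\le e(V).
\]
Since $J(W_j)\le J(W_{j-1})+\gamma_j\varepsilon_j$, the bound on $\E J(W_H)$ follows.

Next, the inclusion $\Bcal(W_j',\gamma_j)\subseteq\Bcal(W_{j-1},2\gamma_j)$ implies
\[
  \chi_{\gamma_j}(W_{j-1})+\chi_{\gamma_j}(W_j')
  =\frac1{\gamma_j}\Bigl(J(W_{j-1})-\min_{\Bcal(W_j',\gamma_j)}J\Bigr)+\varepsilon_j
  \le2\chi_{\gamma_{j-1}}(W_{j-1})+\varepsilon_j.
\]
Averaging over the coin, we get
$\E\chi_{\gamma_j}(W_j)\le\E\chi_{\gamma_{j-1}}(W_{j-1})+\frac12\E\varepsilon_j$.
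Thus
\[
  \E\chi_{\gamma_H}(W_H)\le\chi_\gamma(V)+\tfrac12e(V).
\]
Finally, apply \eqref{eq:localsmooth} along a step of length $\gamma_H$ from $W_H$
in the negative gradient direction. This shows that
\[
  \norm{\nabla J(W_H)}\le\chi_{\gamma_H}(W_H)
  +\tfrac12\bigl(\rho R^2+\Gamma(V)\bigr)\gamma_H.
\]
Because $\gamma_H\le\gamma/N^2$, the last term is at most $\frac12e(V)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
The algorithm makes $2(KN+HM)$ calls, which gives the stated count.
Since $\norm{V_k}\le\norm{V_0}+k\gamma$, we have
$\Bcal(V_k,\gamma)\subseteq\Bcal(0,R)$ for $k<K$.
In particular, $\bar e:=\max_{k<K}\E e(V_k)$ is finite.
Applying Lemma~\ref{lem:step} conditionally on $V_k$ gives
\begin{equation}
  \E J(V_{k+1})\le\E J(V_k)-\gamma\E\chi_\gamma(V_k)+\gamma\bar e.
  \label{eq:descent}
\end{equation}
Hence $\E J(V_k)\le J(V_0)+k\gamma\bar e$ and
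$\E J(V_k)-f_\star\le\Delta+R\bar e$. By Jensen's inequality,
\[
  \E\Gamma(V_k)\le\sqrt{2\rho\Delta}+\sqrt{2\rho R\bar e}+\rho R\gamma.
\]
Inserting this in \eqref{eq:e} and using Young's inequality, we obtain
\[
  \bar e\le C\Ecal+102\gamma\sqrt{2\rho R\bar e}
  \le C\Ecal+\tfrac12\bar e+102^2\rho R\gamma^2.
\]
Since $\rho R\gamma^2\le\Ecal$, this gives $\bar e\le C\Ecal$.

Summing \eqref{eq:descent} and using $J(V_K)\ge f_\star$ yields
$\E\chi_\gamma(V_I)\le\Delta/(K\gamma)+\bar e$.
Lemma~\ref{lem:refine}, applied conditionally on $V_I$, now gives
\[
  \E\|\nabla J(\widehat V)\|\le\frac\Delta{K\gamma}+2\bar e,
  \qquad
  \E J(\widehat V)\le J(V_0)+(K-1)\gamma\bar e+\gamma\bar e.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We have $K\gamma=10\Delta/\epsilon$, so $R$ in \eqref{eq:scales} agrees with $R$ in
Proposition~\ref{prop:rate}. Also $\mu R^2+\sqrt{\rho\Delta}\le\nu$ and
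$\rho R\le\nu^2/\epsilon$. For $C_1\ge10$, the choices \eqref{eq:parameters} give
\begin{equation}
  \nu\gamma\le\frac{10\epsilon}{C_1},\quad
  \rho R\gamma^2\le\frac{(\nu\gamma)^2}\epsilon\le\nu\gamma,\quad
  \frac{\rho R^2\gamma}{N^2}\le\nu\gamma,\quad
  \frac{\sigma R}{N^{1/q}}\le\frac\epsilon{C_1}.
  \label{eq:small}
\end{equation}
Thus $\Ecal\le31\epsilon/C_1$. Choose $C_1$ so that $C\Ecal\le\epsilon/10$ in
Proposition~\ref{prop:rate}. Both conditions of Definition~\ref{def:solution} then
hold, and the number of calls is \eqref{eq:complexity}.

For small $\epsilon$, uniformly in $\mu\in[0,\rho]$, we have
\[
  R\asymp\frac\Delta\epsilon,\qquad
  \nu\asymp\frac{\mu\Delta^2}{\epsilon^2}+\sqrt{\rho\Delta},\qquad
  \nu\le2\rho R^2,\qquad
  \log^{q+1}N\le\frac{\nu\Delta}{\epsilon^2}.
\]
So \eqref{eq:complexity} is of order
$\Delta R\sqrt{\rho\nu}/\epsilon^2+\nu\Delta(\sigma R)^q/\epsilon^{2+q}$,
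which gives \eqref{eq:asymptotic}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:decay}}

\begin{proof}
Balancing preserves $J$. It does not increase $\norm V$, because the squared norm
of the balanced point is twice the nuclear norm of $BA$, which is at most
$2\norm B\norm A\le\norm V^2$.
The radius bound and \eqref{eq:descent} are therefore unaffected.

The proof of Theorem~\ref{thm:main} uses $\mu$ only through \eqref{eq:onlymu} on
the balls $\Bcal(V_k,\gamma)$. We show that, when $\gamma\le\frac14$, this
inequality holds there with $8\mu_0(1+R^2)^{1-\theta}$ in place of $\mu R^2$.
Let $X=P(V_k)$. Both factors of any point in $\Bcal(V_k,\gamma)$ have spectral norm
at most $\norm X^{1/2}+\gamma$. For $U,W$ in this ball, it follows that
\[
  \norm{P(W)-P(U)}\le\sqrt2\bigl(\norm X^{1/2}+\gamma\bigr)\norm{W-U}
  \le2\sqrt{1+\norm X}\,\norm{W-U}.
\]
In particular, $P(U)$ and $P(W)$ are within $\frac12(1+\norm X)$ of $X$. Every $Y$ on
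the segment between them thus has $1+\norm Y\ge\frac12(1+\norm X)$.
Taylor's formula gives
\[
  \Dcal_f(P(W),P(U))\ge-\mu_0(1+\norm X)^{-\theta}\norm{P(W)-P(U)}^2
  \ge-4\mu_0(1+R^2)^{1-\theta}\norm{W-U}^2,
\]
as claimed.

Now use \eqref{eq:parameters} with
$\nu=8\mu_0(1+R^2)^{1-\theta}+\sqrt{\rho\epsilon R}$.
Then $\sqrt{\rho\Delta}\le\nu=\Ocal(\epsilon^{-2+2\theta})$ and
$\gamma=\Ocal(\epsilon)$, so $\gamma\le\frac14$ for small $\epsilon$.
The count \eqref{eq:complexity} becomes
$\Ocal(\epsilon^{-4+\theta}+\sigma^2\epsilon^{-8+2\theta})$.
\end{proof}

\section{Proof of Section~\ref{sec:vr}}

\subsection{Proof of Theorem~\ref{thm:vr}}

\begin{proof}
As before, $\Bcal(V_k,\gamma)\subseteq\Bcal(0,R)$ for $k<K$, and \eqref{eq:small}
holds. Since $\nu\ge\sqrt{\rho\Delta}$, we may take $\epsilon$ small enough that
$\sigma^2\le\ell R^2\nu$. Set
\[
  E_k=D_k-\nabla J(V_k),\qquad
  J_k(U)=J(U)+\inner{E_k}{U-V_k},\qquad
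  \nu_k=\nu+\Gamma(V_k).
\]
Let $u_k$ minimize $J_k$ over $\Bcal(V_k,\gamma)$. Write
$\gap_k(U)=J_k(U)-J_k(u_k)$ and $Z(U;\xi)=G(U;\xi)-\nabla J(U)$.
In the first two steps we condition on $V_k$ and $D_k$.

\medskip\noindent\emph{Step 1: variance within a ball.}
Let $U\in\Bcal(V_k,\gamma)$. First-order optimality of $u_k$ gives
$\Dcal_J(U,u_k)=\Dcal_{J_k}(U,u_k)\le\gap_k(U)$.
By \eqref{eq:split} and $\mu R^2\le\nu$,
\[
  \Dcal_f(P(U),P(u_k))+\mu\norm{P(U)-P(u_k)}^2\le\gap_k(U)+4\nu_k\gamma^2.
\]
With $\Xi(U)=\nabla F(P(U);\xi)-\nabla f(P(U))$, we have
\[
  Z(U;\xi)-Z(u_k;\xi)=(\Xi(U)-\Xi(u_k))\star U+\Xi(u_k)\star(U-u_k).
\]
Assumptions~\ref{ass:noise} and~\ref{ass:vr} therefore give
\[
  \E_\xi\norm{Z(U;\xi)-Z(u_k;\xi)}^2
  \le4\ell R^2\bigl(\gap_k(U)+4\nu_k\gamma^2\bigr)+8\sigma^2\gamma^2
  \le4\ell R^2\bigl(\gap_k(U)+6\nu_k\gamma^2\bigr).
\]
Applying this at $U$ and at $V_k$, we obtain
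\begin{equation}
  \E_\xi\norm{Z(U;\xi)-Z(V_k;\xi)}^2
  \le8\ell R^2\bigl(\gap_k(U)+\gap_k(V_k)+12\nu_k\gamma^2\bigr).
  \label{eq:variance}
\end{equation}

\medskip\noindent\emph{Step 2: the inner loop.}
We have $g_t=\nabla J_k(U_t)+\zeta_t$, where $\zeta_t=Z(U_t;\xi_t)-Z(V_k;\xi_t)$ has
conditional mean zero. Let $r_t=\norm{U_{t+1}-U_t}$.
Inequalities \eqref{eq:localweak} and \eqref{eq:localsmooth} also hold for $J_k$, so
\[
  \gap_k(U_{t+1})\le\inner{\nabla J_k(U_t)}{U_{t+1}-u_k}
  +\tfrac12\rho R^2r_t^2+4\nu_k\gamma^2.
\]
The projection and Young's inequality give
\begin{align*}
  \inner{g_t}{U_{t+1}-u_k}
  &\le\frac{\norm{U_t-u_k}^2-\norm{U_{t+1}-u_k}^2-r_t^2}{2\eta},\\
  -\inner{\zeta_t}{U_{t+1}-u_k}
  &\le\eta\norm{\zeta_t}^2+\frac{r_t^2}{4\eta}-\inner{\zeta_t}{U_t-u_k}.
\end{align*}
The terms in $r_t^2$ have a nonpositive sum, since $\rho R^2/2\le1/(4\eta)$.
Taking expectations and using \eqref{eq:variance}, we get
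\begin{align*}
  \E\gap_k(U_{t+1})\le{}&20\ell R^2\,
  \E\bigl(\norm{U_t-u_k}^2-\norm{U_{t+1}-u_k}^2\bigr)\\
  &+\tfrac15\bigl(\E\gap_k(U_t)+\gap_k(V_k)\bigr)+\tfrac{32}5\nu_k\gamma^2.
\end{align*}
Average over $t<N_1$. The left side averages to $\E\gap_k(V_{k+1})$, and
$\E\gap_k(U_t)$ averages to at most $\E\gap_k(V_{k+1})+\gap_k(V_k)$.
The telescoping term contributes at most $20\ell R^2\gamma^2/N_1\le20\nu\gamma^2$.
Rearranging yields
\begin{equation}
  \E\bigl[\gap_k(V_{k+1})\mid V_k,D_k\bigr]
  \le\tfrac12\gap_k(V_k)+33\nu_k\gamma^2.
  \label{eq:halving}
\end{equation}

\medskip\noindent\emph{Step 3: the estimator.}
From now on expectations are unconditional. Set
\[
  a_k=\frac{\E\gap_k(V_k)}\gamma,\qquad
  d_k=\E\norm{E_k},\qquad
  \bar e=33\gamma\max_{k<K}\E\nu_k.
\]
By \eqref{eq:variance} and \eqref{eq:halving}, for a fresh sample $\xi$,
\[
  \E\norm{Z(V_{j+1};\xi)-Z(V_j;\xi)}^2\le24\ell R^2\gamma\bigl(\tfrac12a_j+\bar e\bigr).
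\]
Let $k_0$ be the largest multiple of $Q$ not exceeding $k$.
The error $E_k$ is $E_{k_0}$ plus martingale increments, each an average of $b$
conditionally independent differences of this form.
Since $\E\norm{E_{k_0}}^2\le\sigma^2R^2/b_0\le(\nu\gamma)^2$ and
$b\ge24Q\ell R^2/\nu$, we have
\[
  \E\norm{E_k}^2\le(\nu\gamma)^2+\nu\gamma\,y_k,
  \qquad
  y_k:=\frac1Q\sum_{j=k_0}^{k-1}\bigl(\tfrac12a_j+\bar e\bigr).
\]
Thus $d_k\le\frac32\nu\gamma+\frac12y_k$.
Each index $j$ occurs in at most $Q$ of the sums $y_k$, and
$3\nu\gamma\le\bar e$. Hence, for every $k\le K$,
\begin{equation}
  \sum_{j<k}d_j\le\frac14\sum_{j<k}a_j+k\bar e.
  \label{eq:tracking}
\end{equation}

\medskip\noindent\emph{Step 4: descent.}
By the definition of $J_j$,
\[
  J(V_{j+1})-J(V_j)\le\gap_j(V_{j+1})-\gap_j(V_j)+\gamma\norm{E_j}.
\]
Summing and applying \eqref{eq:halving} and \eqref{eq:tracking}, we find for
$k\le K$ that
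\begin{equation}
  \E J(V_k)+\frac\gamma4\sum_{j<k}a_j\le J(V_0)+2k\gamma\bar e.
  \label{eq:vrdescent}
\end{equation}
In particular, $\E J(V_k)-f_\star\le\Delta+2R\bar e$. Jensen's inequality gives
\[
  \bar e\le33\gamma\bigl(\nu+\sqrt{2\rho\Delta}+2\sqrt{\rho R\bar e}+\rho R\gamma\bigr).
\]
By Young's inequality and \eqref{eq:small}, we conclude that
$\bar e\le C(\nu\gamma+\rho R\gamma^2)\le C\epsilon/C_1$.
As $33\gamma\,\E\Gamma(V_I)\le\bar e$, also $\E e(V_I)\le C\epsilon/C_1$.

Finally, $\chi_\gamma(V_k)\le\gap_k(V_k)/\gamma+\norm{E_k}$.
Taking $k=K$ in \eqref{eq:tracking} and \eqref{eq:vrdescent} gives
\[
  \E\chi_\gamma(V_I)\le\frac5{4K}\sum_{j<K}a_j+\bar e
  \le\frac{5\Delta}{K\gamma}+11\bar e=\frac\epsilon2+11\bar e.
\]
By Lemma~\ref{lem:refine}, the output has expected gradient norm at most
$\epsilon/2+C\epsilon/C_1$ and expected loss at most $J(V_0)+C\Delta/C_1$.
It is an $\epsilon$-solution when $C_1$ is large enough.

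\medskip\noindent\emph{Step 5: oracle calls.}
The number of calls is at most
\[
  2K(N_1+b)+\lceil K/Q\rceil b_0+2HM
  =\Ocal\bigl(K\sqrt{N_1b_0}+KN_1+b_0+HM\bigr).
\]
For small $\epsilon$, uniformly in $\mu$, we have $K\asymp\nu\Delta/\epsilon^2$,
$N_1\asymp\ell R^2/\nu$ and $b_0\asymp\sigma^2R^2/\epsilon^2$.
The first term is then of order $\sigma\Delta R^2\sqrt{\ell\nu}/\epsilon^3$, which
is the claimed bound and is at least of order $\epsilon^{-5}$.
The other three terms are $\Ocal(\epsilon^{-4}\log^3(1/\epsilon))$.
\end{proof}

\section{Proof of Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Define
\[
  x_0=\sqrt{\Delta/\rho}+\sigma/\rho,\qquad
  \bar x=\Delta^2/\epsilon^2,\qquad
  \omega=\log(1+\bar x/x_0).
\]
For small $\epsilon$ we have $1\le\omega\le3\log(1/\epsilon)$.
In Step 4 we choose numbers $\delta=\widetilde\Ocal(\epsilon^2/\Delta)$ and $L$ with
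\begin{equation}
  \delta\ge\frac{512\,\omega\epsilon^2}\Delta
  \quad\text{and}\quad
  \frac{(192C_0\omega\epsilon)^2}{\Delta x_0}\le L\le\rho.
  \label{eq:conditions}
\end{equation}

\medskip\noindent\emph{Step 1: rescaling the hard function.}
Let $\pi=(12C_0\delta/\sigma)^q$ if $\sigma>0$, and $\pi=1$ if $\sigma=0$.
Let $T=\lfloor L\Delta/(32C_0^2\delta^2)\rfloor$.
For small $\epsilon$, we have $T\ge8$, and $\pi\le\frac12$ when $\sigma>0$.
With $\Psi$ from Lemma~\ref{lem:hard} and $\alpha=4C_0\delta/L$, put
\[
  \psi(w;z)=4\delta\alpha\,\Psi(w/\alpha;z),\qquad \varphi=\E_z\psi(\cdot\,;z).
\]
Then $\varphi$ is $L$-smooth, $\varphi(0)\le\Delta/2$, and
$\varphi(w)\ge L\norm w^2/C_0^2$. The oracle $\nabla\psi$ is mean-square smooth with
constant $L/\sqrt\pi$.

If $\pi=1$, the oracle is exact. If $\pi\le\frac12$, the noise in $\nabla\Psi(w;z)$ is
a centered function of $z$, so it equals $(z/\pi-1)v$ for a vector $v=v(w)$.
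Lemma~\ref{lem:hard}(b) gives $\norm v\le\sqrt2C_0$, and
$\E|z/\pi-1|^p\le2\pi^{1-p}$. Therefore
\[
  \bigl(\E_z\norm{\nabla\psi(w;z)-\nabla\varphi(w)}^p\bigr)^{1/p}
  \le12C_0\delta\,\pi^{-1/q}=\sigma.
\]

\medskip\noindent\emph{Step 2: the LoRA instance.}
Let $h_1(x)=\frac\Delta{2\omega}\log(1+\bar x/x)$ for $x\ge x_0$, and extend $h_1$ to
$x<x_0$ by its tangent line. Set
\[
  h(x)=h_1(x)+\frac\rho4[9x_0-x]_+^2.
\]
This function is positive, convex and decreasing.
It is $\rho$-smooth, because $h_1''\le\Delta/(2\omega x_0^2)\le\rho/2$ on
$(x_0,\infty)$. Moreover,
\begin{equation}
  h(9x_0)\le\frac\Delta2,\qquad
  h(x)\ge16\Delta\ \text{ for }x\le x_0,\qquad
  -2xh'(x)\ge\frac\Delta{2\omega}\ \text{ for }x_0\le x\le\bar x.
  \label{eq:slope}
\end{equation}
The last bound follows from $-xh_1'(x)=\frac\Delta{2\omega}\cdot\frac{\bar x}{x+\bar x}$.

Take $m=n=d+r$, index the rows and columns of $X$ from zero, and define
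\[
  F(X;z)=h(X_{00})+\psi(w(X);z),\qquad
  w(X)_j=\tfrac12(X_{0j}+X_{j0}),\quad1\le j\le d.
\]
The two summands depend on disjoint entries of $X$, and the linear map $w(\cdot)$
has norm at most one.
Thus $f=\E_zF(\cdot\,;z)$ is $\rho$-smooth, satisfies \eqref{eq:weak} with $\mu=L$,
and is bounded below by $f_\star=0$.
The oracle satisfies Assumption~\ref{ass:noise} and is mean-square smooth with
constant $\max\{\rho,L/\sqrt\pi\}$.
Let $B_0$ and $A_0$ have the entry $3\sqrt{x_0}$ in the top left corner and zeros
elsewhere. Then $\norm{V_0}^2=18x_0$ and $J(V_0)=h(9x_0)+\varphi(0)\le\Delta$.

\medskip\noindent\emph{Step 3: stationarity transfers to $\varphi$.}
For any $V=[B;A^\top]$, write $x=(BA)_{00}$, $w=w(BA)$ and $g=\nabla\varphi(w)$.
We claim that
\begin{equation}
  J(V)<16\Delta\ \text{ and }\ \norm{\nabla J(V)}\le8\epsilon
  \quad\Longrightarrow\quad\norm g\le\delta.
  \label{eq:transfer}
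\end{equation}
Assume the left side. Since $h$ and $\varphi$ are nonnegative, \eqref{eq:slope} and
the growth of $\varphi$ give $x>x_0$ and $\norm w\le4C_0\sqrt{\Delta/L}$.

Let $B_{j:}$ denote the rows of $B$ and $A_{:j}$ the columns of $A$, and set
\[
  c=\bigl(\norm{B_{0:}}^2+\norm{A_{:0}}^2\bigr)^{1/2}\ge\sqrt{2x}.
\]
For $1\le j\le d$, the partial gradients of $J$ in $B_{j:}$ and $A_{:j}$ are
$\frac12g_jA_{:0}^\top$ and $\frac12g_jB_{0:}^\top$. Hence
$\frac12c\norm g\le\norm{\nabla J(V)}$, and so
\begin{equation}
  \norm g\le\frac{16\epsilon}c\le\frac{12\epsilon}{\sqrt x}.
  \label{eq:amplify}
\end{equation}
If $x\ge\bar x$, this gives $\norm g\le12\epsilon^2/\Delta\le\delta$.

Suppose instead that $x_0<x<\bar x$. Multiplying $B_{0:}$ and $A_{:0}$ by $t$ changes
$(x,w)$ to $(t^2x,tw)$. Differentiating $J$ at $t=1$ gives
\[
  \bigl|2xh'(x)+\inner gw\bigr|\le c\norm{\nabla J(V)}\le8\epsilon c.
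\]
By \eqref{eq:amplify} and \eqref{eq:conditions},
\[
  |\inner gw|\le48C_0\epsilon\sqrt{\frac\Delta{Lx_0}}\le\frac\Delta{4\omega}.
\]
Together with \eqref{eq:slope}, these bounds imply
$8\epsilon c\ge\Delta/(4\omega)$.
The first inequality in \eqref{eq:amplify} then gives
$\norm g\le512\,\omega\epsilon^2/\Delta\le\delta$. This proves \eqref{eq:transfer}.

\medskip\noindent\emph{Step 4: the reduction.}
Suppose an algorithm returns an $\epsilon$-solution $V$ for every realization of
$\Psi$ using at most $T/(8\pi)$ calls.
Since $J\ge0$ and $\E J(V)\le2\Delta$, Markov's inequality shows that the left side
of \eqref{eq:transfer} holds with probability at least $\frac34$.
The functions $h$ and $w(\cdot)$ are known, so each call to $\nabla F$ can be
simulated by one call to $\nabla\Psi$.
We obtain an algorithm for $\Phi$ whose output $w(P(V))/\alpha$ has gradient norm at
most $\delta/(4\delta)=\frac14$ with probability at least $\frac34$.
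This contradicts Lemma~\ref{lem:hard}(c). The number of calls must therefore exceed
\[
  \frac T{8\pi}=\Omega\Bigl(\frac{L\Delta}{\delta^2\pi}\Bigr).
\]

For (i), take $\delta=512\,\omega\epsilon^2/\Delta$ and $L=\mu$.
Condition \eqref{eq:conditions} follows from $x_0\ge\sqrt{\Delta/\rho}$ and the
assumed range of $\mu$. The bound is $\Omega(\mu\Delta\sigma^q/\delta^{2+q})$.

For (ii), take the same $\delta$ and $L=\rho$.
Condition \eqref{eq:conditions} holds for small $\epsilon$, and the bound is
$\Omega(\rho\Delta/\delta^2)$.

For (iii), take $\delta=192^2C_0\omega^2\epsilon^2/\Delta$ and $L=\rho\sqrt\pi$.
The oracle is then mean-square smooth with constant $\rho$.
Since $x_0\ge\sigma/\rho$, we have $L=12C_0\rho\delta/\sigma\ge12C_0\delta/x_0$, so
\eqref{eq:conditions} holds. The bound is $\Omega(\rho\Delta\sigma/\delta^3)$.

Substituting the value of $\delta$ in each case completes the proof.
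\end{proof}

\end{document}
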